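# Who Came First? Noisy Clocks and the Wisdom of the Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner recommends actions with independent unknown rewards to agents who arrive one at a time. If agents know their place in line, an action whose prior mean is below what another action guarantees is never tried. We ask how much exploration becomes possible when each agent instead receives an independent noisy signal of his place, from a clock that is periodic in time.

If the planner observes the signals then, barring ties, an index attached to each action decides whether it can be explored. For deterministic rewards this is a Gittins index, whose discount factor comes from a Perron root of the clock. If no signal rules out an earlier place, the planner can approach first-best average welfare under every independent prior with bounded rewards and distinct means, even when the signals are private and arbitrarily accurate. For an infinite line, we also characterize the clocks under which the discounted first-best policy is incentive compatible for all independent priors.

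## 1 Introduction

Online platforms learn from the people they advise. A navigation service discovers that a side road is fast only by sending a driver down it, and a booking site learns about a new hotel only from its first guests. Kremer, Mansour, and Perry (2014), henceforth KMP, showed how a planner can obtain such information without payments. He hides his experiments among recommendations that are known to be good, and each discovery pays for further experiments.

Something has to start this process. An agent who knows that nobody before him can have tried an action will take it only if its prior mean is competitive. If the main road is sure to beat the side road's average, the side road is never tried, although it may often be much better. KMP exclude this case by assumption, and Sellke and Slivkins (2023) show that the corresponding assumption is also needed with many actions.

The argument relies on the agent knowing his place. KMP consider one departure from this, in which agents know only their block in the line, and find that coarser blocks raise welfare. Blocks, however, are a special kind of ignorance. A time stamp may be wrong, a counter may lag, and a customer with a late ticket may be served early. We ask what it is about ignorance of one's place that helps, and how much exploration a given kind of ignorance supports.

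Section 2 describes the model. Rewards are bounded, and priors are independent with distinct means. Each agent receives a *label*, a noisy signal of his place. Labels are independent and their laws are periodic in time. We call such a system a *clock*.

In Section 3 the planner observes the labels. We attach to each action an index that depends only on its own prior and on the clock. The action can be explored if its index exceeds the best guaranteed reward, and cannot if it falls short. For deterministic rewards the clock matters only through a number $\rho$, the limit of the Perron roots of explicit matrices. The index is then the Gittins index with discount factor $\rho/(1+\rho)$. For stochastic rewards this Gittins index is an upper bound.

The number $\rho$ has little to do with the accuracy of the clock. Blocks of seven agents give $\rho=6$. A clock that is exact, except for a rare overstatement by three places, gives almost $27/4$.

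In Section 4 labels are private, and no label rules out an earlier place. Then the planner can dispense with the KMP assumption altogether, however rare the errors are. For two deterministic actions and overstatements that occur with probability $\varepsilon$, the least total loss in the case that KMP exclude is of order $\ln(1/\varepsilon)$, and we find the constant.

Section 5 considers an infinite line and asks when incentives cost nothing. A hazard-rate condition on beliefs about location is necessary and sufficient for the discounted first-best policy to be incentive compatible under all independent priors. Section 6 explains why calendar time, although a poor guide to one's place, makes no new action explorable.

### 1.1 Related Literature

Mansour, Slivkins, and Syrgkanis (2020) extend KMP to many actions with stochastic rewards. We borrow their device of hiding one explorer among many exploiters. Sellke and Slivkins (2023) characterize the explorable actions under independent priors when places are known. Up to degenerate cases, an action is explorable exactly when each rival's mean reward can fall below its prior mean. This is the case of an exact clock in our Theorem 4. The geometric growth of exploration used in Theorem 10 comes from KMP's thresholds and is developed by Sellke and Slivkins. Our contribution there is to start the growth when their condition fails, and to bound its speed.

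Apart from KMP's blocks model, the closest work is by Ramalingam, Bastani, and Roth (2026). They show that low swap regret makes obedience an approximate equilibrium when beliefs about arrival times are sufficiently diffuse. They need no common prior and allow rewards to drift. We keep the common prior, but our equilibria are exact, beliefs may be arbitrarily concentrated, and we obtain necessary conditions as well as sufficient ones. Bahar et al. (2020) use a uniformly random order to make a particular exploration algorithm incentive compatible.

Uncertainty about the order of moves is used in other design problems by Gershkov and Szentes (2009), Gallice and Monzón (2019), and Doval and Ely (2020). Monzón and Rapp (2014) study it in observational learning. That a small doubt can change equilibrium behavior drastically is familiar from Rubinstein (1989). Our indices go back to Gittins (1979) and Weitzman (1979), and the division of play into runs in Section 5 follows Weber (1992).

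## 2 Model

There are $K\ge2$ actions $a_1,\dots,a_K$. For each $i$ a distribution $D_i$ on $[0,1]$ is drawn from a commonly known prior, independently across actions. Each use of $a_i$ yields an independent reward from $D_i$. Let $\theta_i$ be the mean of $D_i$, let $\mu_i=E[\theta_i]$, and assume $\mu_1>\dots>\mu_K$. An action is *deterministic* if $D_i$ is always a point mass. Write $\underline\theta_i$ and $\bar\theta_i$ for the ends of the support of $\theta_i$. The best guaranteed mean reward is
$$\ell=\max_j\underline\theta_j .$$

There are $T$ agents, placed in line uniformly at random. The agent in place $t$, whom we call agent $t$, does not see $t$. He sees an integer label $s_t$ with distribution $q_t$. Labels are independent of each other and of the rewards. We assume that for some period $b\ge1$,
$$q_{t+b}(s+b)=q_t(s)\quad\text{for all }t,s.$$
The sequence $(q_t)$ is the clock. Examples are the exact clock $s_t=t$, equal blocks $s_t=b\lceil t/b\rceil$, and additive noise $s_t=t+\xi_t$ with i.i.d. errors $\xi_t$.

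The planner sees past actions and rewards, and commits to a possibly random policy of private messages. Each agent sees only his label and his message, and maximizes his expected reward. The planner selects the Bayes–Nash equilibrium and maximizes total expected reward. Labels are *observed* if he sees $s_t$ before addressing agent $t$, and *private* if he never sees them.

Let $a^t$ be the action of agent $t$. In either case, every equilibrium satisfies the incentive-compatibility (IC) constraints
$$\sum_{t=1}^T E\big[(\theta_i-\theta_j)\,\mathbf 1\{a^t=a_i,\ s_t=s\}\big]\ge0\quad\text{for all }i,j,s, \tag{1}$$
since otherwise holders of label $s$ would gain by replacing $a_i$ with $a_j$. With observed labels, (1) is also sufficient for a policy of recommendations to be obeyed.

## 3 The Explorable Actions

Labels are observed throughout this section. We begin with an example. In Section 3.2 we define the index, show that it limits exploration (Lemma 1), and collect two tools (Lemmas 2 and 3). Section 3.3 shows that the index is the only limit, and Section 3.4 computes it.

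### 3.1 Example

Let $a_1$ pay $1/2$. Let $a_2$ be deterministic, paying $1$ with probability $1/4$ and $0$ otherwise. Trying $a_2$ costs $1/4$ in expectation, and once it has been tried each later agent can gain $1/8$. With an exact clock nobody tries it.

Now suppose that a label overstates the place by one, two, or three, each with probability $\varepsilon\le1/9$, and is otherwise correct. The planner recommends $a_2$ to agent 1 if his label is wrong. He recommends it to agents 2, 3, and 4 if it has been found to pay $1$.

Consider a label $s\in\{2,3,4\}$. Agent 1 holds it with probability $\varepsilon$, and contributes $-\varepsilon/4$ to (1). Agent $s$ holds it with probability $1-3\varepsilon$, and $a_2$ has been tried with probability $3\varepsilon$. He contributes $3\varepsilon(1-3\varepsilon)/8\ge\varepsilon/4$, so the recommendation is obeyed. From agent 5 on, the planner can ignore labels and multiply the probability of having explored by $3/2$ with each agent, until it reaches one.

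Had the planner asked agent 1 to explore at only one label, that label would gain at most $\varepsilon/8$ and would refuse. The scheme works because each label pays only for its own experiments but benefits from those of all three. Costs and benefits are both of order $\varepsilon$, so the rarity of the errors does not matter.

### 3.2 Preliminaries

**Definition 1** *A trial of $a_i$ is a rule that decides, for each $t$ up to some finite $N$, whether agent $t$ plays $a_i$. It may use $s_1,\dots,s_t$, coin tosses, and the rewards of its own earlier plays, and it must make a play with positive probability. Its balance for label $s$ at level $z$ is*
$$\mathrm{Bal}_s(z)=\sum_{t\le N}E\big[(\theta_i-z)\,\mathbf 1\{t\text{ plays},\ s_t=s\}\big].$$
*The trial is self-financing at $z$ if all its balances are nonnegative. The index $\Gamma_i$ is the supremum of the levels at which some trial of $a_i$ is self-financing.*

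Balances decrease in $z$, so a self-financing trial exists at every $z<\Gamma_i$. A single unconditional play shows that $\Gamma_i\ge\mu_i$, and clearly $\Gamma_i\le\bar\theta_i$.

**Lemma 1** *If $\Gamma_i<\ell$, then $a_i$ is used with probability zero in every equilibrium, for every $T$.*

**Proof:** Choose $j$ with $\underline\theta_j=\ell$. Then $j\ne i$, since $\Gamma_j\ge\mu_j\ge\ell$. Suppose that $a_i$ is used. The rewards of the other actions are independent of those of $a_i$ and can be regarded as coin tosses, so the uses of $a_i$ form a trial. As $\theta_j\ge\ell$, constraint (1) makes this trial self-financing at $\ell$, a contradiction. □

In our mechanisms the planner keeps a *record* of some of the rewards. He decides whether to record a reward before seeing it, and his messages depend on rewards only through the record. Let $m_j$ be the posterior mean of $\theta_j$ given the recorded rewards of $a_j$. Conditional on the record and on the labels and coin tosses so far, the actions remain independent and $\theta_j$ has mean $m_j$.

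The *greedy* action is the one with the largest $m_j$, with ties broken by a fixed order. Greedy recommendations contribute nonnegative terms to (1), whichever agents receive them. Their rewards are never recorded.

**Definition 2** *Action $a_i$ is credible at a given date if, with positive probability, $m_i>m_j$ for all $j\ne i$.*

**Lemma 2** *If $a_i$ is credible at some date, there is $\delta>0$ such that from that date on, however the record is extended, $a_i$ remains credible and*
$$E\big[(m_i-m_j)\mathbf 1\{a_i\text{ is greedy}\}\big]\ge\delta\quad\text{for all }j\neq i.$$

**Proof:** Choose a rational $z\in(0,1)$ for which
$$\Pi=(m_i-z)^+\prod_{j\ne i}(z-m_j)^+$$
has positive expectation $\delta$. A new entry in the record changes only one factor, and that factor is a convex function of a martingale. Hence $E[\Pi]$ never decreases. When $\Pi>0$, action $a_i$ is strictly best and $m_i-m_j\ge\Pi$. □

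A *phase* consists of $L$ consecutive agents. One of them, chosen uniformly at random, is recommended an action that the planner picks at the start of the phase. His reward is recorded at the end of the phase. The others are recommended the greedy action. A phase makes no use of its agents' labels.

**Lemma 3** *For any set $U$ of credible actions there is an $L$ such that every later phase in which the planner picks from $U$ contributes nonnegatively to (1).*

**Proof:** Take a $\delta$ from Lemma 2 that serves all of $U$, and let $L\ge1+1/\delta$. For $a_i\in U$, agent $t$ contributes at least $q_t(s)[(1-1/L)\delta-1/L]\ge0$. Other actions are recommended only when they are greedy. □

### 3.3 An Index for Exploration

**Theorem 4** *Suppose that labels are observed, and let $J=\{i:\Gamma_i>\ell\}$. There is a constant $C$, depending on the priors and the clock, such that for every $T$ some IC mechanism has total expected reward at least*
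$$T\cdot E\Big[\max\big\{\ell,\ \max_{i\in J}\theta_i\big\}\Big]-C\sqrt T .$$
*If all actions are deterministic, $C\sqrt T$ can be replaced by $C$. If no index equals $\ell$, the optimal average reward converges to $E[\max_{i\in J}\theta_i]$.*

**Proof:** We make the members of $J$ credible in increasing order. Let $i\in J$. Suppose that the earlier members are credible and that the record contains only their rewards.

*Step 1: Making the rivals look weak.* If $j\ne i$ is not an earlier member of $J$, then either $\mu_j<\mu_i\le\Gamma_i$ or $\mu_j\le\Gamma_j\le\ell$. So we can choose $z<\Gamma_i$ that exceeds $\ell$ and all these $\mu_j$.

Use phases to record $n$ rewards of each earlier member $j$, so that $E[(m_j-\theta_j)^2]\le1/n$. By independence, with positive probability all these $\theta_j$ are below $(\ell+z)/2$. By Chebyshev's inequality, for large $n$ the event
$$B=\{m_j<z\text{ for all }j\ne i\}$$
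has positive probability. Together with $(\theta_j)_{j\ne i}$, it is independent of $D_i$, of the rewards of $a_i$, and of future labels.

*Step 2: Making $a_i$ credible.* Take a trial that is self-financing at $z$. By periodicity it stays self-financing when postponed by a multiple of $b$, so we may assume that it starts after Step 1. Run it if $B$ occurs, and record its rewards. All other agents receive greedy recommendations.

Since $E[\theta_j|B]\le z$ for $j\ne i$, the trial contributes at least $\Pr(B)\,\mathrm{Bal}_s(z)\ge0$ to (1). Summing its balances over $s$ gives
$$\sum_tE\big[(m_i-z)\mathbf 1\{t\text{ plays}\}\,\big|\,B\big]\ge0,$$
where $m_i$ is evaluated just before agent $t$ acts. So at some date, with positive probability, $m_i\ge z>m_j$ for all $j\ne i$. Thus $a_i$ is credible.

*Step 3: Learning.* Steps 1 and 2, carried out for all of $J$, use a number of agents that does not depend on $T$. If $T$ is smaller than that number, recommend $a_1$ to everyone and enlarge $C$.

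If all actions are deterministic, devote one phase to each member of $J$ and recommend greedily thereafter. This loses only a constant.

In general, use the algorithm of Audibert and Bubeck (2009). Its expected regret over $n$ rounds, on any $k$ arms with i.i.d. rewards in $[0,1]$, is at most $49\sqrt{nk}$. Run it, one round per phase, on $J$ and a fictitious arm that always pays $\ell$. When it picks the fictitious arm, the whole phase is greedy. Agents left over at the end also receive greedy recommendations.

A greedy agent expects $\max_jm_j$. This is at least $\ell$, and at least the posterior mean of the algorithm's pick. The total loss is therefore at most a constant plus $49L\sqrt{(K+1)T/L}$.

Finally, suppose that no index equals $\ell$. Then $J$ contains an action with $\underline\theta_j=\ell$, and Lemma 1 excludes every action outside $J$. This gives the limit. □

### 3.4 The Discount Factor of a Clock

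Let $f(s)=\min\{t:q_t(s)>0\}$ be the earliest place that a holder of label $s$ cannot rule out. Define the $N\times N$ matrix
$$A_N(t,u)=\Pr\big(f(s_u)<t\big).$$
Its Perron root, that is, its spectral radius, is nondecreasing in $N$.

**Definition 3** *The horizon $\rho\in[0,\infty]$ of the clock is the limit of these Perron roots. Its discount factor is $\beta^*=\rho/(1+\rho)$, with $\beta^*=1$ if $\rho=\infty$.*

Let $M_n$ be the posterior mean of $\theta_i$ after $n$ of its rewards. For $\beta<1$ the Gittins index is
$$G_i(\beta)=\sup_{\sigma\ge1}\frac{E\sum_{n=0}^{\sigma-1}\beta^nM_n}{E\sum_{n=0}^{\sigma-1}\beta^n},$$
where $\sigma$ ranges over stopping times, possibly infinite. Put $G_i(1)=\bar\theta_i$. For a deterministic action and finite $\rho$, the index $G=G_i(\beta^*)$ is the solution of
$$G-\mu_i=\rho\,E[(\theta_i-G)^+]. \tag{2}$$
This is KMP's equation for the largest reward at which exploration is socially worthwhile, with $\rho$ in place of the number of remaining agents.

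**Lemma 5** *For every action, $\Gamma_i\le G_i(\beta^*)$.*

**Proof:** We may assume $\rho<\infty$. Fix $z>G_i(\beta^*)$ and a trial of length $N$. We find positive weights on the labels under which its total balance is negative.

For a list $x$ of rewards of $a_i$, let $m(x)$ be the posterior mean, and let $x'$ be the list after one more reward. Starting the process $M_n$ from $x$, put
$$Q(x)=\sup_{\sigma\ge1}\,(1-\beta)E\Big[\sum_{n<\sigma}\beta^n(M_n-z)\Big],\qquad V(x)=\max\{0,Q(x)\}.$$
At $\beta=\beta^*$ we have $Q(\emptyset)\le(1-\beta^*)(G_i(\beta^*)-z)<0$. The weights $(1-\beta)\beta^n$ vary continuously with $\beta$ in total variation, so we can fix $\beta\in(\beta^*,1)$ with $Q(\emptyset)<0$. Let $r=\beta/(1-\beta)>\rho$. The Bellman equation and the option of never stopping give
$$Q(x)=(1-\beta)(m(x)-z)+\beta E[V(x')|x],\qquad E[V(x')|x]\ge m(x)-z. \tag{3}$$

Since $r>\rho$, the vector $v=\sum_{n\ge0}(A_N^\top/r)^n\mathbf 1$ is finite and positive. For $0\le t\le N$ and labels with $f(s)\le N$, define
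$$\Lambda_t=\sum_{t<u\le N}v_u,\qquad\lambda(s)=1+\Lambda_{f(s)}/r .$$
Then $E[\lambda(s_t)]=1+(A_N^\top v)_t/r=v_t$. If $q_t(s)>0$, then $\Lambda_t\le\Lambda_{f(s)}\le r\lambda(s)$, and so $\Lambda_t/(\lambda(s)+\Lambda_t)\le\beta$. Hence (3) gives
$$\lambda(s)(m(x)-z)+\Lambda_tE[V(x')|x]\le(\lambda(s)+\Lambda_t)\,Q(x). \tag{4}$$

Give a play by agent $u$ the payoff $\lambda(s_u)(\theta_i-z)$. We claim that if the trial holds the list $x$ after $t$ agents, its expected remaining payoff is at most $\Lambda_tV(x)$. This is clear for $t=N$. Assume it for $t$, and suppose that agent $t$ arrives with label $s$ when the list is $x$. If he plays, the payoff from $t$ on is bounded by (4). If he does not, it is at most $\Lambda_tV(x)$. Both bounds are at most $(\lambda(s)+\Lambda_t)V(x)$. Averaging over $s_t$ proves the claim for $t-1$.

Now apply (4) at the trial's first play, where $x=\emptyset$. As $\lambda\ge1$,
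$$\sum_s\lambda(s)\,\mathrm{Bal}_s(z)\le\Pr(\text{some agent plays})\,Q(\emptyset)<0 .$$
So the trial is not self-financing at $z$. □

**Lemma 6** *For a deterministic action, $\Gamma_i\ge G_i(\beta^*)$.*

**Proof:** Since $\Gamma_i\ge\mu_i$, it suffices to find a self-financing trial at each $z$ with $\mu_i<z<G_i(\beta^*)$. Let $c=z-\mu_i$ and $g=E[(\theta_i-z)^+]$. Then $g>0$ and $c/g<\rho$, by (2) when $\rho$ is finite.

For a finite set $S$ of labels with $f(s)\le N$, let
$$A^S_N(t,u)=\Pr\big(s_u\in S,\ f(s_u)<t\big).$$
The spectral radius is continuous, so for suitable $N$ and $S$ this matrix has Perron root $r>c/g$. Let $y\ge0$ be a corresponding right eigenvector, and set
$$e(s)=\frac1r\sum_{u\le N}q_u(s)\,y_u\qquad(s\in S).$$
Scale $y$ so that $\sum_se(s)\le1/2$ and $e(s)\le q_{f(s)}(s)/2$ for all $s\in S$.

Let $\tau$ denote the place of the first play. If nobody has played yet and agent $t$ has a label $s\in S$ with $f(s)=t$, let him play with probability
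$$\frac{e(s)}{q_t(s)\Pr(\tau\ge t)}\le1 .$$
After $\tau$, every agent up to $N$ plays if $\theta_i>z$, and none plays otherwise. The first play is made at label $s$ with probability $e(s)$, so
$$\Pr(\tau<t)=\sum_{s\in S:\,f(s)<t}e(s)=(A_N^Sy)_t/r=y_t .$$
In particular, a play occurs with positive probability. For $s\in S$,
$$\mathrm{Bal}_s(z)=-c\,e(s)+g\sum_{u\le N}q_u(s)y_u=e(s)(gr-c)\ge0 .$$
Other labels play only when $\theta_i>z$. □

Combining Lemmas 1, 5, and 6 with Theorem 4 gives the main result of this section.

**Theorem 7** *For every action $\Gamma_i\le G_i(\beta^*)$, with equality if the action is deterministic. In particular, consider observed labels and two deterministic actions with $\mu_2\le\underline\theta_1<\bar\theta_2$, and let*
$$\rho_0=\frac{\underline\theta_1-\mu_2}{E[(\theta_2-\underline\theta_1)^+]} .$$
*If $\rho>\rho_0$, the planner can keep the total loss relative to $T\cdot E[\max\{\theta_1,\theta_2\}]$ bounded as $T$ grows. If $\rho<\rho_0$, then $a_2$ is never tried.*

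The horizon can be computed for the standard clocks. The proof is in Appendix A.

**Proposition 8** *(i) Blocks of size $b$ have $\rho=b-1$.*

*(ii) If $s_t=t+\xi_t$, where the i.i.d. errors are bounded and have largest possible value $k$, then*
$$\rho=\inf_{x>1}\frac{E[x^{\,k-\xi}]}{x-1}.$$

Suppose that the only error is an overstatement by $k\ge2$ places, which has probability $\varepsilon>0$. The numerator is then $(1-\varepsilon)x^k+\varepsilon$, so
$$\rho\to\frac{k^k}{(k-1)^{k-1}}\quad\text{as }\varepsilon\to0,$$
although $\rho=0$ at $\varepsilon=0$. If the error is instead an understatement, the numerator is $1-\varepsilon+\varepsilon x^k$ and $\rho\to0$. The rare errors that help are those that make an early agent believe he is late.

## 4 Private Information about Location

So far the planner could see which agents were mistaken. We now show that, for one class of clocks, he can achieve full learning without seeing any label.

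**Definition 4** *A clock is fallible if $q_t(s)>0$ implies $q_u(s)>0$ for all $u<t$.*

Additive noise with support $\{0,1,2,\dots\}$ or $\mathbb Z$ is fallible, however much mass it puts on zero.

**Theorem 9** *Suppose that the clock is fallible and labels are private. There is a constant $C$, depending on the priors and the clock, such that for every $T$ some mechanism has an equilibrium with total expected reward at least*
$$T\cdot E[\max_i\theta_i]-C\sqrt T .$$
*If all actions are deterministic, $C\sqrt T$ can be replaced by $C$.*

Two difficulties arise. The mistaken agents must now select themselves. Also, with stochastic rewards several samples may be needed before there can be any good news. We use many distinct messages, each of which can be sent at only two places.

**Proof:** Follow the proof of Theorem 4 with $\bar\theta_i$ in place of $\Gamma_i$. Now $J=\{i:\bar\theta_i>\ell\}$, so $\max\{\ell,\max_{i\in J}\theta_i\}=\max_i\theta_i$. Steps 1 and 3 do not use labels, and it remains to replace Step 2. Let $z<\bar\theta_i$ and $B$ come from Step 1, which ends at place $t_0$.

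*The messages.* Since $M_n\to\theta_i$ in mean, there is $n\ge1$ with $h=E[(M_n-z)^+]>0$. By periodicity there are $\bar q>0$ and infinitely many places $t>t_0+n$, each with a label $\hat s_t$ such that $q_t(\hat s_t)\ge\bar q$. Since the clock is fallible, $q_{t_0+k}(\hat s_t)>0$ for $k=1,\dots,n$.

Choose disjoint finite sets $W_n,W_{n-1},\dots,W_1$ of these places, in that order, so that
$$|W_k|\ge\frac1{\bar q\,h\,\eta_{k+1}\cdots\eta_n}. \tag{5}$$
Here an empty product equals one, and once $W_k$ is chosen we define
$$\kappa_k=\Big(\sum_{t\in W_k}\frac1{q_{t_0+k}(\hat s_t)}\Big)^{-1},\qquad\eta_k=|W_k|\,\kappa_k\in(0,1].$$
The numbers $e_t=\kappa_k/q_{t_0+k}(\hat s_t)$ form a probability distribution on $W_k$. For each $t\in\bigcup_kW_k$ create a new message, called *token $t$*.

If $B$ occurs, the planner proceeds as follows.

1. For $k=1,\dots,n$, provided that agents $t_0+1,\dots,t_0+k-1$ all took $a_i$, agent $t_0+k$ receives token $t\in W_k$ with probability $e_t$. If he takes $a_i$, his reward is recorded.
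2. If all $n$ of these agents took $a_i$ and $M_n>z$, then each agent $t\in\bigcup_kW_k$ receives token $t$.

Every agent who receives no token gets a greedy recommendation.

*Best responses.* Let $p_k$ be the probability that agent $t_0+k$ takes $a_i$, given that he receives a token. A token reveals nothing about the other actions beyond $B$. Its holder's best alternative to $a_i$ is therefore worth $z'=\max_{j\ne i}E[\theta_j|B]\le z$. Put
$$h'=E[(M_n-z')\mathbf 1\{M_n>z\}]\ge h.$$

An agent with label $s$ and token $t\in W_k$ is in place $t_0+k$ or in place $t$. Dropping the common factor $\Pr(B)\,p_1\cdots p_{k-1}$, which will be positive, we see that $a_i$ is a best response exactly when
$$e_t\,q_{t_0+k}(s)\,(\mu_i-z')+p_kp_{k+1}\cdots p_n\,q_t(s)\,h'\ge0. \tag{6}$$

*Equilibrium.* We determine $p_n,\dots,p_1$ in turn. Suppose that $p_l\ge\eta_l$ has been fixed for every $l>k$. Define
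$$\Phi(p)=\sum_{t\in W_k}e_t\;q_{t_0+k}\big(\{s:\text{(6) holds with }p_k=p\}\big).$$
This is a nondecreasing map of $[0,1]$ into itself. Take $p=\eta_k$ and $s=\hat s_t$. The first term of (6) is at least $-\kappa_k$. By (5), the second is at least
$$\kappa_k|W_k|\,\eta_{k+1}\cdots\eta_n\,\bar q\,h\ge\kappa_k.$$
So (6) holds at $\hat s_t$, and $\Phi(\eta_k)\ge|W_k|\kappa_k=\eta_k$. A nondecreasing map of $[\eta_k,1]$ into itself has a fixed point (Tarski 1955). Let $p_k$ be such a point.

Let token holders take $a_i$ when (6) holds, and their best alternative otherwise. This behavior is optimal and generates the probabilities $p_1,\dots,p_n$. With probability at least $\Pr(B)\,\eta_1\cdots\eta_n\Pr(M_n>z)>0$, the record then has $m_i>z>m_j$ for all $j\ne i$. Thus $a_i$ is credible.

Use different tokens for different actions. All other messages are greedy recommendations or belong to phases, so obeying them is optimal at every label. □

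The constant $C$ in this construction can be enormous. For two deterministic actions, however, the cost of an accurate clock grows slowly and can be determined to first order.

Fix a distribution $\nu$ with finite mean and support $\{1,2,\dots\}$. Let $s_t=t+\xi_t$, where $\xi_t=0$ with probability $1-\varepsilon$ and otherwise $\xi_t$ is drawn from $\nu$.

**Theorem 10** *Consider this clock and two deterministic actions with $\mu_2<\underline\theta_1<\bar\theta_2$. Put*
$$c=\underline\theta_1-\mu_2,\qquad g=E[(\theta_2-\underline\theta_1)^+],\qquad\Delta=E[(\theta_2-\theta_1)^+].$$
*There is a function $T(\varepsilon)$ such that, as $\varepsilon\to0$ and uniformly over $T\ge T(\varepsilon)$, the least total loss relative to $T\cdot E[\max\{\theta_1,\theta_2\}]$ is*
$$(1+o(1))\,\frac{\Delta\,\ln(1/\varepsilon)}{\ln(1+g/c)} .$$
*This holds whether labels are observed or private.*

Appendix B contains the proof. The idea is that mistaken agents supply a probability of exploration of order $\varepsilon$. Each further agent can multiply it by about $1+g/c$, and until it is of order one each agent loses about $\Delta$. At $\varepsilon=0$, by contrast, the loss is $\Delta T$.

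## 5 Implementing the First Best

We now ask when the planner loses nothing to incentives. Let the line be infinite, and let the planner discount rewards at a factor $\beta\in(0,1)$. An agent with label $s$ assigns to place $t$ a probability $w_t$ proportional to $q_t(s)$. This is the limit of his belief as $T\to\infty$, since periodicity gives $\sum_tq_t(s)\le b$. Incentive compatibility means (1) with $T=\infty$.

We use two facts from Gittins, Glazebrook, and Weber (2011, Chapter 2). First, a policy that always takes an action of highest current Gittins index maximizes discounted reward. Second, the supremum defining an index is attained by stopping when the index first falls strictly below its initial value.

The *Gittins policy* selects an action of highest index, keeps it until its index falls strictly below that value, and then selects again. We call each such stretch a *run*. The policy ignores labels, so it does not matter whether they are observed.

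Let $\bar w_t=\sum_{u\ge t}w_u$, and consider the condition
$$w_t\le(1-\beta)\,\bar w_t\quad\text{for every place }t\text{ and every label}. \tag{7}$$
It says that an agent who learned that his place was at least $t$ would assign probability at most $1-\beta$ to its being exactly $t$.

**Theorem 11** *If (7) holds, the Gittins policy is IC for any number of actions and any independent priors. If (7) fails, there are deterministic actions with independent priors for which no ties arise at the top index and the Gittins policy is not IC.*

**Proof:** Assume (7), which is equivalent to $\bar w_{t+1}\ge\beta\bar w_t$. Condition on a history at which a run of $a_i$ starts, at place $t$ and with index $z$. Let $\sigma$ be the length of the run, and put
$$x_n=E[(\theta_i-z)\mathbf 1\{\sigma>n\}]\qquad(n\ge0).$$
Since $\sigma$ attains the index, $\sum_n\beta^nx_n=0$. A posterior mean never exceeds the corresponding index, so the posterior mean of $\theta_i$ is below $z$ when the run ends. Hence for $n\ge1$,
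$$d_n:=x_n-x_{n-1}=-E[(\theta_i-z)\mathbf 1\{\sigma=n\}]\ge0 .$$

Any other $\theta_j$ is conditionally independent of the run and has mean at most $z$. Up to the normalization of $w$, the run therefore contributes to (1) at least
$$\begin{aligned}\sum_{n\ge0}w_{t+n}x_n&=\bar w_tx_0+\sum_{n\ge1}\bar w_{t+n}d_n\\&\ge\bar w_t\Big(x_0+\sum_{n\ge1}\beta^nd_n\Big)=\bar w_t(1-\beta)\sum_{n\ge0}\beta^nx_n=0 .\end{aligned}$$
The sum over runs converges absolutely, which gives (1).

Now suppose that (7) fails at place $t$ for some label. Then $\bar w_{t+1}<rw_t$, where $r=\beta/(1-\beta)$. Take $t$ deterministic actions that pay $1$ with probabilities $1>p_1>\dots>p_t=p>0$, and $0$ otherwise. Their indices are strictly decreasing, and the last one, $\gamma\in(p,1)$, solves $\gamma-p=rp(1-\gamma)$. Add an action that pays a known $z$ slightly below $\gamma$.

The policy tries the risky actions in order until one pays $1$, and takes the safe action if none does. The constraint comparing the last risky action with the safe one is a positive multiple of
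$$w_t(p-z)+\bar w_{t+1}\,p(1-z).$$
As $z\uparrow\gamma$, this tends to $p(1-\gamma)(\bar w_{t+1}-rw_t)<0$. □

For example, suppose that each agent sees a counter that lags behind his place by $k$ with probability $(1-\beta)\beta^k$. Then (7) holds. The planner can recommend his unconstrained optimum from the first agent on, and it is obeyed.

## 6 Concluding Remarks: Calendar Time

Suppose that agents arrive on distinct random dates, independent of the rewards, and that each knows only his date. Such labels are not independent of each other, but Definition 1 and Lemma 1 still apply.

An agent may now be very unsure of his place, yet $\Gamma_i=\mu_i$, just as with an exact clock. To see this, number the dates by positive integers, and take the earliest date on which a trial plays with positive probability. A play on that date is always the trial's first, so its balance is negative at every $z>\mu_i$. New actions become explorable only when an agent can be preceded by someone whose label is no earlier than his own.

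Three questions remain open. We have not characterized the explorable actions when labels are private and the clock is not fallible. For stochastic rewards we have an upper bound on the index, but no closed form for a general clock. Finally, our positive results concern the planner's preferred equilibrium, and we have not asked what he can guarantee in all equilibria.

## A Proof of Proposition 8

(i) Here $f(s_u)$ is the first place in the block of $u$. When $b$ divides $N$, the matrix $A_N$ is block triangular. Each diagonal block has one row of zeros and $b-1$ rows of ones, so its Perron root is $b-1$.

(ii) Let $Y=k-\xi\ge0$, let $d$ be its largest possible value, and put $\alpha_j=\Pr(Y>j)$ for $j\in\mathbb Z$. We have $f(s)\ge s-k$, with equality when $s-k\ge1$. Hence $A_N(t,u)\le\alpha_{u-t}$, with equality when $u>d$. For $x>1$ define
$$\varphi(x)=\sum_{j\in\mathbb Z}\alpha_jx^j=\frac{E[x^Y]}{x-1}.$$
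The positive vector $y_u=x^u$ satisfies $A_Ny\le\varphi(x)y$. Thus $\rho\le\inf\varphi$.

For the reverse inequality, suppose first that $d\le1$. Then $\inf\varphi=\alpha_0$. This is a diagonal entry of $A_N$ for $N\ge2$, so it is at most $\rho$.

If $d\ge2$, then $\varphi$ tends to infinity at both ends of $(1,\infty)$ and has a minimizer $x$. Let $S_n$ be the random walk with step probabilities $\alpha_jx^j/\varphi(x)$. Its steps have mean $x\varphi'(x)/\varphi(x)=0$ and finite variance, and can equal both $0$ and $1$. By the local limit theorem (Durrett 2019, Section 3.5), $\sqrt n\,\Pr(S_n=0)$ has a positive limit.

Upward steps are smaller than $d$, so a path that returns after $n$ steps stays within $nd$ of its start. For $t>(n+1)d$ and $N\ge t+nd$, summing over such paths gives
$$\rho^n\ge(A_N^n)(t,t)\ge\varphi(x)^n\Pr(S_n=0).$$
Taking $n$th roots and letting $n\to\infty$ gives $\rho\ge\varphi(x)$. □

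## B Proof of Theorem 10

*Lower bound.* We use only (1), so the argument covers both observed and private labels. Let $\tau$ be the first place at which $a_2$ is taken, and let $y_t=\Pr(\tau<t)$.

The pair $(\tau,s_\tau)$ is independent of $\theta_2$, and $\theta_1\ge\underline\theta_1$. Thus the first use of $a_2$ loses at least $c$ in expectation, and later uses by agent $u$ gain at most $g\,y_u$. Only agents $u\le t$ can hold a label $s\le t$. Summing (1) for $a_2$ against $a_1$ over these labels gives
$$c\,\Pr(\tau\le t,\ s_\tau\le t)\le g\sum_{u\le t}y_u .$$
Also,
$$\Pr(\tau\le t,\ s_\tau>t)\le\sum_{u\le t}\Pr(\xi>t-u)\le E[\xi].$$
So $y_{t+1}\le E[\xi]+(g/c)\sum_{u\le t}y_u$, with $y_1=0$. By induction,
$$y_{t+1}\le E[\xi]\,(1+g/c)^{t-1}.$$

Agent $t$ loses at least $E[(\theta_2-\theta_1)^+\mathbf 1\{\tau>t\}]\ge\Delta-y_{t+1}$, and no agent's loss is negative. Let
$$t^*=\Big\lfloor\frac{\ln(1/E[\xi])}{\ln(1+g/c)}\Big\rfloor .$$
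For $T\ge t^*$, the first $t^*$ agents lose at least $\Delta t^*-c/g$ in total. Since $E[\xi]$ is a constant multiple of $\varepsilon$, this is the required bound.

*Upper bound.* We use private labels, which also covers observed labels. Fix $z\in(\underline\theta_1,\bar\theta_2)$, and put
$$c_z=z-\mu_2,\qquad g_z=E[(\theta_2-z)^+],\qquad B=\{\theta_1<z\}.$$
Constants below may depend on $z$, but not on $\varepsilon\le1/2$ or on $T$.

Agent 1 takes $a_1$, and his reward is recorded. Apply the token construction of Theorem 9 with $t_0=n=1$, $\hat s_t=t$, $\bar q=1/2$, and $W_1=\{3,\dots,\lceil2/g_z\rceil+2\}$. Since $q_2(t)=\varepsilon\nu(t-2)$, the number $\eta_1$ is a positive constant times $\varepsilon$. So after $O(1)$ agents, $\theta_2$ has been recorded with probability $y\ge\eta_1$ given $B$. Given $B$, this event is independent of $(\theta_1,\theta_2)$.

From now on, recommend the better action whenever $\theta_2$ is recorded. If it is not recorded and $B$ holds, recommend $a_2$ at random and record the result, so that each agent raises $y$ by $\min\{1-y,\ yg_z/c_z\}$. In all other cases recommend $a_1$.

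A recommendation of $a_1$ is always greedy. For each agent, recommendations of $a_2$ gain at least $\Pr(B)\,yg_z$ from exploitation and lose at most $\Pr(B)\,c_z\cdot yg_z/c_z$ from exploration. They are therefore IC at every place, and hence at every label. The probability $y$ reaches one after at most
$$\frac{\ln(1/\varepsilon)}{\ln(1+g_z/c_z)}+O(1)$$
agents.

Each later agent gains at least $\Pr(B)g_z$ from exploitation. Since exploration costs at most one, he can be asked to explore on a further event of up to that probability outside $B$. After $O(1)$ more agents $\theta_2$ is always recorded, and losses stop.

The token stage loses $O(1)$. After it, first uses of $a_2$ lose at most one in total, and each agent's remaining loss is at most $\Delta$. The total loss is therefore at most
$$\frac{\Delta\ln(1/\varepsilon)}{\ln(1+g_z/c_z)}+O(1).$$
Since $g_z/c_z\to g/c$ as $z\downarrow\underline\theta_1$, the theorem follows. □
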